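# Mixtures of multivariate contaminated normal distributions under infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The protection against outliers given by a mixture of $G$ contaminated normal distributions is shown to end where the variance of the population becomes infinite. Throughout, $G$ and the dimension are fixed, and the covariance eigenvalues have a fixed positive lower bound. For any population with infinite second moment, and for each of the fourteen parsimonious models, the fitted density tends to zero on bounded sets at every local maximum of the likelihood. For densities with a power tail of index $\nu<2$ in every direction, a lower bound on the speed of this collapse is obtained, and maximum likelihood attains its exponent.

Under the same tails, with variable volumes and unrestricted inflation parameters, the maximum likelihood weights of the $2G$ normal components are asymptotic to
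$$1,\quad \frac1{L_{2G-1}},\quad \frac1{L_{2G-1}L_{2G-2}},\quad\ldots,\quad \frac1{L_{2G-1}\cdots L_1},$$
where $L_j$ is the $j$-fold iterated logarithm of the sample size $n$. These values involve neither the dimension nor the tail index. In particular, one cluster receives almost all of the observations, and a single contaminated normal distribution declares $(1+o(1))\,n/\ln n$ of them to be outliers.

**Keywords:** Contaminated normal distribution; ECM algorithm; heavy tails; misspecified likelihood; model-based clustering.

## 1. Introduction

Normal mixtures are a standard tool for clustering, especially in the parsimonious forms of Banfield and Raftery (1993) and Celeux and Govaert (1995). Their sensitivity to outliers has prompted the use of components with heavier tails, such as the $t$ distribution (Peel and McLachlan, 2000). Punzo and McNicholas (2016) use the contaminated normal distribution of Tukey (1960). Each cluster then has a component for its good points and an inflated component for its bad points. The proportion of bad points and the inflation are both estimated, so outliers are detected and down-weighted automatically.

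That method is aimed at *mild* outliers, which are drawn from some population, as opposed to *gross* outliers, which follow no distribution (Ritter, 2015). It is therefore natural to ask how mild the outliers must be. The answer is not obvious, because an estimated inflation parameter can grow with the most extreme observations. It does so in the blue crabs study of Punzo and McNicholas (2016), where the number of misallocations stays constant as one point is moved far away.

Earlier theory treats two neighbouring situations. Hennig (2004) derives breakdown points for normal and $t$ mixtures by adding arbitrarily placed points to a fixed data set. For random samples, García-Escudero et al. (2015) and Coretto and Hennig (2023) show that fits with a bounded eigenvalue ratio converge to a population version; with normal components, they assume a finite second moment. Without that moment, the expected log-likelihood is $-\infty$ at every parameter value.

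The closest work we know in the infinite-variance range concerns $k$-means. Blanchard et al. (2025) show that its centres can fail to converge because a few extreme observations form a cluster of their own. Battey et al. (2024) study a reverse problem, in which a known heavy-tailed component is fitted to normal data. We are not aware of a limit law for the fitted parameters of a normal or contaminated normal mixture, with two or more components, under infinite variance.

Such a law is given here, under the fixed eigenvalue bound introduced in Section 2. Section 3 shows that infinite variance makes the fitted density vanish on bounded sets, whichever local maximum is used. For power tails of index below two, it also bounds the speed of the collapse from below. Section 4 shows that the exponent in this bound is exact. It then obtains the weights displayed in the abstract for the seven variable-volume models with unrestricted inflation. Consequences for outlier detection, estimation of the mean and model selection are drawn in Section 5, and Section 6 concludes.

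## 2. Methodology

### 2.1. The general model

Let $X_1,X_2,\ldots$ be independent with distribution $P$ on $\mathbb R^p$, and let $P_n$ be the empirical distribution. We write $Pg=\int g\,dP$ and $P[g;U]=\int_Ug\,dP$, and $B_R$ denotes the closed ball of radius $R$ about the origin. The fitted density is
$$p_\psi(x)=\sum_{g=1}^G\pi_g\left[\alpha_g\phi(x;\mu_g,\Sigma_g)+(1-\alpha_g)\phi(x;\mu_g,\eta_g\Sigma_g)\right],\tag{1}$$
where $\phi$ is the normal density, $(\pi_g)$ is a probability vector, $\alpha_g\in[1/2,1]$ and $\eta_g\ge1$. The average log-likelihood $l(\psi)=P_n\ln p_\psi$ is unbounded without a further constraint. In the manner of Hennig (2004), **all eigenvalues of the $\Sigma_g$ are required to be at least a fixed $\lambda_0>0$**.

We view (1) as a mixture of $k=2G$ normal components with weights $w_j$, means $m_j$ and covariance matrices $S_j$. Let $\rho_j$ be the smallest eigenvalue of $S_j$, and put
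$$\delta_j(x)=(x-m_j)'S_j^{-1}(x-m_j),\qquad a_j=\tfrac12\ln|2\pi S_j|,$$
$$y_j=\tfrac12\delta_j-\ln w_j\ge0,\qquad q_j=a_j+y_j .$$
Then $p_\psi=\sum_je^{-q_j}$, and the posterior probabilities are $r_j=e^{-q_j}/p_\psi$. If $w_j=0$, we take $y_j=\infty$ and $r_jy_j=0$. A component minimizing $q_j(x)$ is called the *leader* at $x$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$. The eigenvalue bound gives
$$a_j\ge-C,\qquad \|S_j\|\le Ce^{2a_j},\qquad y_j(x)\le2y_j(\tilde x)+C\|x-\tilde x\|^2.\tag{2}$$

### 2.2. Parsimonious variants

Write $\Sigma_g=\lambda_g\Gamma_g\Delta_g\Gamma_g'$, with volume $\lambda_g=|\Sigma_g|^{1/p}$, diagonal shape $\Delta_g$ and orientation $\Gamma_g$. Each of the fourteen models is named by three letters, which say whether volume, shape and orientation are equal across clusters (E), variable (V) or the identity (I).

The inflation parameters may be *unrestricted*, or *capped* by $\eta_g\le\eta^*$ for a fixed $\eta^*$. Punzo and McNicholas (2016) define the model without a cap and use one in computation. The choice $\eta^*=1$ gives ordinary normal mixtures.

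What matters below is the number $K$ of free scales. The components fall into $K$ classes, within each of which the $a_j$ differ by at most a constant. Equal volumes put all good components in one class, and a cap puts the two components of a cluster in one class.

**Table 1.** Number of free scales.

| Models | Inflation | $K$ |
|---|---|---|
| VII, VEI, VVI, VEE, VVE, VEV, VVV | unrestricted | $2G$ |
| EII, EEI, EVI, EEE, EVE, EEV, EVV | unrestricted | $G+1$ |
| VII, VEI, VVI, VEE, VVE, VEV, VVV | capped | $G$ |
| EII, EEI, EVI, EEE, EVE, EEV, EVV | capped | $1$ |

A maximum likelihood (ML) fit exists in every case. Along a suitable maximizing sequence, each $(\mu_g,\Sigma_g)$ and each $\eta_g$ either converges or diverges, and at least one pair $(\mu_g,\Sigma_g)$ converges. The affected component densities tend to zero at the observations when a parameter diverges. Replacing divergent pairs by a convergent one, and divergent $\eta_g$ by one, respects the model and does not lower the limiting likelihood.

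### 2.3. Stationary fits

Let $Q(\tilde\psi\mid\psi)=-P_n\sum_jr_j\tilde q_j$, where $r_j$ is computed from $\psi$ and $\tilde q_j$ from $\tilde\psi$. The inequality of Dempster et al. (1977) states that
$$l(\tilde\psi)-l(\psi)\ge Q(\tilde\psi\mid\psi)-Q(\psi\mid\psi).\tag{3}$$
We call $\psi$ *stationary* if it locally maximizes $Q(\cdot\mid\psi)$ with the $\eta_g$ held fixed. By (3), every local maximizer of $l$ is stationary. So is every fixed point, in our parameter space, of the expectation-conditional maximization (ECM) algorithm of Punzo and McNicholas (2016), whose first CM-step performs this maximization.

A stationary fit cannot increase $Q$ by multiplying all the $\Sigma_g$ by a factor slightly above one. Hence $P_n\sum_jr_j\delta_j\le p$. Moreover, $Q$ is concave in the $\pi_g$ and $\alpha_g$, so comparison with equal weights gives $-P_n\sum_jr_j\ln w_j\le\ln k$. Since the leader has posterior probability at least $1/k$,
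$$P_n\sum_jr_jy_j\le C\qquad\text{and}\qquad P_ny_*\le C,\tag{4}$$
where $y_*(x)$ is the value of $y_j(x)$ for the leader at $x$.

### 2.4. Power tails

Our quantitative results use the following assumption.

**(T)** *$P$ has a bounded density $f$. For some $\nu\in(0,2)$ and some continuous positive function $\omega$ on the unit sphere, $r^{p+\nu}f(r\theta)\to\omega(\theta)$ uniformly in $\theta$ as $r\to\infty$.*

It holds for any $t$ mixture whose smallest number of degrees of freedom is below two. It also holds for any normal mixture, however well separated, contaminated by any fixed positive proportion of multivariate Cauchy points. Put
$$\beta=\frac2\nu-1,\qquad b=\frac{p\beta}2,\qquad L_0=n,\qquad L_j=\ln L_{j-1}.$$

For a positive definite matrix $S$ with smallest eigenvalue $\rho$, let $D(x)=x'S^{-1}x$ and
$$M(S)=\frac1\nu\int_{\|\theta\|=1}\omega(\theta)D(\theta)^{\nu/2}\,d\theta\asymp\rho^{-\nu/2},$$
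where $\asymp$ means equality up to constant factors. Integration along rays shows that, uniformly in $S$ as $t\rho\to\infty$,
$$P(D>t)\sim M(S)t^{-\nu/2},\qquad P[D;D\le t]\sim\beta^{-1}M(S)t^{1-\nu/2}.\tag{5}$$

Two standard facts about the sample are needed. First, the sets defined by at most $k+2$ quadratic inequalities form a Vapnik–Chervonenkis class. The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) and the Borel–Cantelli lemma give, almost surely for large $n$,
$$|P_nU-PU|\le C\left\{(PU\cdot\ln n/n)^{1/2}+\ln n/n\right\}$$
for all such sets $U$. In particular,
$$|P_nU-PU|\le n^{-1/3},\qquad\text{and}\qquad P_nU\ge PU/2\ \text{ if }PU\ge C_0\ln n/n.\tag{6}$$
Integrating over level sets also gives $|(P_n-P)[g;U]|\le n^{-1/3}\sup_Ug$ for every ellipsoid $U$ and nonnegative quadratic polynomial $g$.

Second, $P\|x\|^{\nu'}<\infty$ for all $\nu'\in(0,\nu)$. The Marcinkiewicz–Zygmund strong law therefore gives, almost surely,
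$$P_n\|x\|^2\le n^{\beta+o(1)}.\tag{7}$$
Under (T), we work on the event where (6) and (7) hold, and take $n$ large.

## 3. Lower bounds

Proposition 1 identifies the populations for which the fit collapses. Proposition 2 shows that no choice of stationary fit can slow the collapse beyond a certain rate. Both apply to every row of Table 1.

**Proposition 1.** *Let $P$ be arbitrary. If $P\|x\|^2=\infty$, then, almost surely, every sequence of stationary fits satisfies $p_\psi\to0$ uniformly on bounded sets. If $P\|x\|^2<\infty$, then, almost surely, no sequence of ML fits does so.*

*Proof.* Let the second moment be infinite. Work on the event where $P_n[\|x\|^2;B_R]\to P[\|x\|^2;B_R]$ for all integers $R$, and suppose that the conclusion fails. Pass to a subsequence along which $\sup p_\psi\ge c$ on a fixed ball and each $q_j(0)$ either is bounded or tends to infinity. Let $J$ index the bounded ones.

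By (2), $q_j$ is locally bounded for $j\in J$ and tends to infinity locally uniformly for $j\notin J$. Hence $J$ is nonempty and $\sum_{j\in J}r_j\to1$ locally uniformly. For $j\in J$, both $S_j$ and $m_j$ are bounded, so $\|x\|^2\le C(1+y_j(x))$. By (4),
$$P[\|x\|^2;B_R]\le C\limsup_nP_n\sum_{j\in J}r_j(1+y_j)\le C,$$
with a constant independent of $R$. This is a contradiction.

If the second moment is finite, comparison with a fixed parameter shows that the ML fit has $P_n(-\ln p_\psi)\le C$. Also $-\ln p_\psi\ge-C$ everywhere. A fixed ball containing half of the observations therefore contains one at which $-\ln p_\psi$ is bounded above. ∎

The next lemma says that a group of components cannot all be narrow if every other component is much wider. Fix $R_0$ so large that $P(B_{R_0})>1/2$ and $f(x)\ge c\|x\|^{-p-\nu}$ for $\|x\|\ge R_0/2$.

**Lemma 1.** *Assume (T) and let $\psi$ be stationary. Let $J$ be a nonempty set of components, and let $1\le s\le n/\ln n$. Suppose that*
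$$\min_{j\in J}\sup_{B_{R_0}}y_j\le s,\qquad\text{and}\qquad a_l>a_j+s\ \text{ for all }j\in J,\ l\notin J.$$
*Then $\max_{j\in J}\rho_j\ge cs^\beta$.*

*Proof.* By continuity, there is $R\ge R_0$ with $\min_{j\in J}\sup_{B_R}y_j=s$. Let $j$ attain the minimum. Averaging $\delta_j$ over the two ends of a suitable diameter gives $\sup_{B_R}\delta_j\ge R^2/\rho_j$, so that
$$\rho_j\ge R^2/(2s).\tag{8}$$
On $B_R$ we have $q_j\le a_j+s$, so the leader there belongs to $J$.

Quadratic polynomials with supremum norm one on $B_1$ form a compact set, and each vanishes only on a null set. Hence there is $c_1>0$ such that each is below $c_1$ in absolute value on at most a fraction $1/(2k)$ of $B_1\setminus B_{1/2}$. After rescaling, the set
$$U=\{x\in B_R\setminus B_{R/2}:\ y_i(x)\ge c_1s\text{ for all }i\in J\}$$
fills at least half of that shell. Thus $PU\ge cR^{-\nu}$.

By (4), $P_nU\le C/s$. By (6), either $PU\le2P_nU$ or $PU\le C_0\ln n/n\le C_0/s$. In both cases $R^\nu\ge cs$, and (8) completes the proof. ∎

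Let $N=L_{K-1}$ if $K\ge2$, and $N=n/\ln n$ if $K=1$.

**Proposition 2.** *Assume (T). For every $R$ there is a constant $C$ such that, almost surely for large $n$, every stationary fit satisfies*
$$\inf_{x\in B_R}\{-\ln p_\psi(x)\}\ge b\ln N-C .$$

*Proof.* We may take $R_0\ge R$. Let $A_1\le\cdots\le A_K$ be the smallest values of $a_j$ in the $K$ classes. Suppose that, for a fixed $C_1$,
$$p_\psi(x_0)\ge\exp(-C_1L_K)\quad\text{for some }x_0\in B_{R_0}.\tag{9}$$
If (9) fails with $C_1=b$, there is nothing to prove. We show that (9) implies
$$A_j\ge(b-o(1))L_{K-j+1}\quad(1\le j\le K),\qquad A_1\ge b\ln N-C.\tag{10}$$
This suffices, because $-\ln p_\psi\ge A_1$ everywhere.

By (9) and (2), some component $i$ has $\sup_{B_{R_0}}q_i\le CL_K$. Apply Lemma 1 to all the components, with $s=n/\ln n$. Since $a_j\ge\frac p2\ln\rho_j$, we get $A_K\ge b\ln(n/\ln n)-C$.

Now let $j<K$ and suppose that $A_{j+1}\ge\frac b2L_{K-j}$. We claim that $A_j\ge bL_{K-j+1}-C$. This is clear if $A_j\ge\frac b4L_{K-j}$. Otherwise, let $J$ be the union of the first $j$ classes and put $s=\frac b8L_{K-j}$. Because $L_K=o(s)$, component $i$ belongs to $J$, and both hypotheses of Lemma 1 hold. The lemma gives $A_j\ge b\ln s-C$, as claimed. Downward induction proves (10). ∎

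## 4. Maximum likelihood estimation

### 4.1. Attainment of the bound

**Proposition 3.** *Assume (T), and consider ML fits in any row of Table 1. If $K\ge2$, then almost surely*
$$-l(\psi)=bL_K+O(1),\qquad\min_g\lambda_g\asymp L_{K-1}^\beta,\qquad\sup_{B_{R_0}}p_\psi\asymp L_{K-1}^{-b}.$$
*If $K=1$, these three quantities are $(b+o(1))\ln n$, $n^{\beta+o(1)}$ and $n^{-b+o(1)}$, respectively.*

*Proof.* Put $u_j=L_{K-j}$. Let $t_j=u_j^\beta$ for $j<K$, and let $t_K=n^\beta+P_n\|x\|^2$, which is $n^{\beta+o(1)}$ by (7). The model contains a parameter with equal weights and zero means whose classes have covariance matrices $t_1I,\ldots,t_KI$.

Bound its density at $x$ from below by one component. Use the first class $j<K$ for which $\|x\|\le u_j^{1/\nu}$, or class $K$ if there is none. By (5) and (6), class $j\ge2$ is used for a proportion at most $C/u_{j-1}$ of the observations, while $\ln t_j\le Cu_{j-1}$. The quadratic terms contribute $O(1)$, by the choice of $t_K$ and because
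$$P_n[\|x\|^2;\|x\|\le u_j^{1/\nu}]\le Ct_j\qquad(j<K).$$
Therefore the ML fit satisfies $-l(\psi)\le\frac p2\ln t_1+C$.

For that fit, $-\ln p_\psi\ge A_1\ge-C$ everywhere, and $B_{R_0}$ contains half of the observations. One of them, $x_0$, thus satisfies
$$-\ln p_\psi(x_0)-A_1\le2\{-l(\psi)-A_1\}.$$
So (9) holds, and (10) gives
$$b\ln N-C\le A_1\le-l(\psi)\le\tfrac p2\ln t_1+C.$$
The assertions follow from the last two displays and $A_1=\frac p2\ln(2\pi\min_g\lambda_g)$. ∎

### 4.2. Variable-volume models

The value of the likelihood is too coarse to determine the fit, since the equal weights used above already attain it to within $O(1)$. Our main result instead uses the likelihood equations at each scale.

**Proposition 4.** *Assume (T). Consider any of the seven variable-volume models with unrestricted inflation, and number the $k=2G$ components by increasing determinant. Almost surely, every sequence of ML fits has the following properties.*

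*(a) $w_1\to1$, and $w_{j+1}/w_j\sim1/L_{k-j}$ for $j=1,\ldots,k-1$.*

*(b) Each $S_j$ has bounded condition number, and $m_j'S_j^{-1}m_j\to0$.*

*(c) The eigenvalues of $S_k$ are $n^{\beta+o(1)}$. For $j<k$,*
$$M(S_j)\sim(p\beta)^{\nu/2}\,w_j\,L_{k-j}^{\nu/2-1},$$
*so the eigenvalues of $S_j$ are of order $w_j^{-2/\nu}L_{k-j}^\beta$.*

*Proof.* Relax the constraint on $\alpha_g$ to $\alpha_g\in[0,1]$. The preceding proofs are unaffected. Once (a) is proved for the relaxed problem, its maximizers have $\alpha_g\to1$ for every $g$. The two problems then have the same maximizers for large $n$, so it suffices to treat the relaxed one.

Put $u_j=L_{k-j}$ for $0\le j\le k$, so that $u_{j+1}=e^{u_j}$ and $u_k=n$. We repeatedly use the fact that $\exp(u_j^{o(1)})\le u_{j+1}^{o(1)}$. Let
$$h_j=q_j(0),\qquad D_j(x)=x'S_j^{-1}x .$$
The ML fit satisfies (9), and hence (10). The component $i$ in the proof of Proposition 2 must then be the first, so
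$$a_j\ge(b-o(1))u_{j-1}\quad(1\le j\le k),\qquad h_1\le Cu_0.\tag{11}$$

*Step 1: the scales separate.* We show that
$$h_j\le u_j^{o(1)},\qquad\rho_j\ge u_j^{\beta-o(1)}\qquad(1\le j\le k).\tag{12}$$
The first bound holds for $j=1$. Suppose that it holds for all indices up to some $j<k$. By (2) and $D_i\le2\delta_i+2\delta_i(0)$,
$$\|S_i\|\le u_{i+1}^{o(1)},\qquad\|x\|^2\le u_{i+1}^{o(1)}\{1+\delta_i(x)\}\qquad(i\le j),\tag{13}$$
uniformly in $x$.

Take $R=u_{j+1}^\varepsilon$ with fixed $\varepsilon\in(0,1/2)$. The shell $B_R\setminus B_{R/2}$ has empirical mass at least $cR^{-\nu}$, and on it $y_i\ge R^{2-o(1)}$ for every $i\le j$. Since $\nu<2$, (4) forces some point $x$ of the shell to have a leader $l>j$. At that point, by (2) and (11),
$$q_l(x)\le q_1(x)\le CR^2=o(u_{j+1}).$$
By (11), this is possible only for $l=j+1$. Then (2) gives $h_{j+1}\le CR^2$. As $\varepsilon$ is arbitrary, the first bound in (12) follows by induction, and (13) holds for all $i<k$.

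Lemma 1 now applies with $J=\{1,\ldots,j\}$ and $s=u_j^{1-\varepsilon}$. By (13), $\rho_i\le u_j^{o(1)}$ for $i<j$. Hence $\rho_j\ge cs^\beta$, which proves the second bound.

Combining (12) and (13) gives, for $i<l$ and uniformly in $x$,
$$D_l\le u_l^{-\beta+o(1)}(1+\delta_i),\qquad|q_l-h_l|\le o(1)(1+\delta_i).\tag{14}$$
The second estimate uses $|\delta_l-\delta_l(0)|\le D_l+2\{\delta_l(0)D_l\}^{1/2}$.

All weights are now known to be positive, the eigenvalue constraint is inactive, and every $\eta_g$ exceeds one. We may therefore vary the weights and rescale each $S_j$ separately. The resulting likelihood equations are
$$P_nr_j=w_j,\qquad P_nr_j\delta_j=pw_j.\tag{15}$$

*Step 2: the posterior probabilities switch sharply.* For $j<k$, put $\tau_j=2h_{j+1}$ and $\bar r_j=r_1+\cdots+r_j$. By (11) and (12), $cu_j\le\tau_j\le u_{j+1}^{o(1)}$ and $h_j=o(\tau_j)$. With (14), this gives, uniformly in $x$,
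$$q_j=\tfrac12D_j+o(\tau_j+D_j),\qquad q_{j+1}=\tfrac12\tau_j+o(\tau_j+D_j).$$
In addition, $q_i\ge D_j-C$ for $i<j$ by (14), and $q_l\ge\tau_j$ for $l>j+1$ by (11). Hence, for each fixed $\varepsilon\in(0,1)$, there is $c>0$ such that
$$\begin{aligned}1-\bar r_j&\le e^{-c\tau_j}&&\text{where }D_j\le(1-\varepsilon)\tau_j,\\ \bar r_j&\le e^{-cD_j}&&\text{where }D_j\ge(1+\varepsilon)\tau_j.\end{aligned}\tag{16}$$

Let $T_j=M(S_j)\tau_j^{-\nu/2}\asymp(\rho_j\tau_j)^{-\nu/2}$. Then
$$u_{j+1}^{-o(1)}\le T_j\le u_j^{-c},\qquad\ln(1/T_j)\le C(a_j+\ln\tau_j)=o(\tau_j).$$
So the exponential errors in (16) and the sampling errors $n^{-1/3+o(1)}$ from (6) are both $o(T_j)$. Using (5) and (15), and letting $\varepsilon\downarrow0$, we obtain
$$\sum_{l>j}w_l\sim T_j,\qquad P_n\bar r_jD_j\sim\tau_jT_j/\beta.\tag{17}$$
The bounds on $T_j$ also give $T_1\to0$ and $T_{j+1}=o(T_j)$ for $j\le k-2$. Consequently,
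$$w_1\to1,\qquad w_{j+1}\sim T_j=o(w_j)\quad(j<k),\qquad w_j\ge u_j^{-o(1)}\quad(j\le k).\tag{18}$$

*Step 3: the means are negligible.* Let $E_j$ denote expectation under the probability measure $r_j\,dP_n/w_j$. Put $z_j=S_j^{-1/2}x$ and $\xi_j=S_j^{-1/2}m_j$. By (6) and (18),
$$P_n(\|x\|>u_j^{\beta/4})\le u_j^{-c}=o(w_j).$$
With (12), this shows that $z_j\to0$ in probability under $E_j$. Since $E_j\|z_j-\xi_j\|^2=p$, the vector $\xi_j$ is bounded. Thus $z_j$ has bounded second moment, and $E_jz_j\to0$.

Suppose that components $j<l$ form a cluster, with $S_l=\eta S_j$. The likelihood equation for their common mean is
$$w_j(E_jz_j-\xi_j)+\eta^{-1/2}w_l(E_lz_l-\xi_l)=0 .$$
As $w_l=o(w_j)$, we get $\xi_j\to0$, and then $\xi_l=\eta^{-1/2}\xi_j\to0$. This proves the second half of (b) and shows that $E_jD_j\to p$ for every $j$.

For $i<j$, equations (14), (15) and (18) give $P_nr_iD_j\le u_j^{-\beta+o(1)}=o(w_j)$. Hence $P_n\bar r_jD_j\sim pw_j$. Comparison with (17) and (18) yields
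$$w_j\sim\frac{\tau_jT_j}{p\beta},\qquad\frac{w_{j+1}}{w_j}\sim\frac b{h_{j+1}}\qquad(j<k).\tag{19}$$

*Step 4: the shapes stay bounded.* Put $v_j=E_j\|x\|^2$, $\ell_j=|S_j|^{1/p}$ and $\kappa_j=\ell_j/\rho_j\ge1$. We have $v_j\ge\rho_jE_jD_j\ge c\rho_j\to\infty$. For the widest component, (7), (12) and (18) give
$$n^{\beta-o(1)}\le\rho_k\le Cv_k\le n^{\beta+o(1)}.\tag{20}$$
By (11) and (19), $w_k\le Cw_{k-1}/\ln n$. Therefore
$$w_k\ln(\ell_k/v_k)\ge-o(w_{k-1}).\tag{21}$$

There are no shapes to control when $p=1$, so let $p\ge2$ and $j<k$. By (6), (13), (16) and $\ln\|S_j\|=o(\tau_j)$,
$$w_jv_j\le P[\|x\|^2;D_j\le2\tau_j]+o(1).$$
Now $\|x\|^2f(x)\le C\|x\|^{2-p-\nu}$, and this bound decreases with $\|x\|$. Its integral over the ellipsoid is at most its integral over the centred ball of the same volume, whose radius is $(2\tau_j\ell_j)^{1/2}$. Thus $w_jv_j\le C(\tau_j\ell_j)^{1-\nu/2}$. By (19), $w_j\asymp\tau_j^{1-\nu/2}\rho_j^{-\nu/2}$, and so
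$$\ln(\ell_j/v_j)\ge\tfrac\nu2\ln\kappa_j-C.\tag{22}$$

Let $J$ consist of the components of some of the clusters, and let $\Omega$ be positive definite with determinant one and bounded condition number. Replace $(m_j,S_j)$ by $(0,v_j\Omega)$ for $j\in J$. The eigenvalue bound holds because $v_j\to\infty$. In the relaxed problem, the order of the two scales in a cluster is immaterial. Provided that the new shapes and orientations obey the model, (3) shows that $Q$ cannot increase. By (15), this implies
$$\sum_{j\in J}w_j\ln(\ell_j/v_j)\le C\sum_{j\in J}w_j .$$
Together with (18), (21) and (22), it follows that $\kappa_j\le C$ for the smallest index $j$ in $J$.

First take all the clusters and $\Omega=I$, which every model allows. This bounds $\kappa_1$. Next take any single other cluster and $\Omega=S_1/\ell_1$, which every model also allows. This bounds $\kappa_j$ for that cluster. The two components of a cluster have the same $\kappa_j$, and the condition number of $S_j$ is at most $\kappa_j^p$. Thus (b) holds.

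*Step 5: the recursion is solved.* By (b), $h_j=\frac p2\ln\rho_j-\ln w_j+O(1)$. For $j=k$, (18) and (20) give $h_k\sim b\ln n$. For $j<k$, (19) gives $\rho_j\asymp h_{j+1}^\beta w_j^{-2/\nu}$, whence
$$h_j=b\ln h_{j+1}+(1+p/\nu)\ln(1/w_j)+O(1).$$
By (11) and (12), the $h_j$ tend to infinity and increase with $j$. So (19) also gives
$$\ln(1/w_j)=\sum_{i=2}^j\ln h_i+O(1)=o(h_j).$$
Therefore $h_j\sim b\ln h_{j+1}$. Downward induction yields
$$h_{j+1}\sim bu_j,\qquad\tau_j\sim p\beta u_j\qquad(1\le j<k).\tag{23}$$
The factor $b$ now cancels in (19), leaving $w_{j+1}/w_j\sim1/u_j$. This is (a). Finally, (c) follows from (b), (20), (23) and $M(S_j)\sim w_{j+1}\tau_j^{\nu/2}$. ∎

## 5. Further aspects

### 5.1. Detection of bad points

The rule of Punzo and McNicholas (2016) assigns an observation to its most probable cluster. It then calls the observation good if its conditional probability of being good in that cluster exceeds $1/2$.

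**Proposition 5.** *In the setting of Proposition 4, the proportion of observations not reported as good points of the cluster containing component 1 is almost surely asymptotic to $1/L_{2G-1}$. For $G=1$, the number of bad points is thus $(1+o(1))\,n/\ln n$.*

*Proof.* An observation is so reported if $r_1>1/2$, and only if $r_1>1/(2G)$. By (5), (6) and (16), the proportion in question is asymptotic to $T_1$. By (18) and Proposition 4(a), $T_1\sim w_2\sim1/L_{2G-1}$. ∎

For example, take two equally likely normal clusters at any fixed distance, and add one multivariate Cauchy point per million observations on average. As $n\to\infty$, the VVV fit with $G=2$ and unrestricted inflation puts both groups in the same cluster. The proportion of observations assigned to the other cluster or called bad is asymptotic to $1/\ln\ln\ln n$.

### 5.2. Estimation of the mean

For one symmetric univariate cluster, down-weighting keeps the estimated mean consistent, but the root-$n$ rate is lost.

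**Proposition 6.** *Let $p=G=1$, with unrestricted inflation. Assume (T), let $f$ be symmetric about $\mu_0$, and define $c_0$ by $P(|x|>r)\sim c_0r^{-\nu}$. Let $\hat\mu$ and $\hat\sigma^2$ be the ML estimates of the mean and variance of the good component. Then*
$$\hat\sigma^2\sim\sigma_n^2:=\beta^{-1}c_0^{2/\nu}(\ln n)^\beta\ \text{ almost surely},\qquad\frac{\sqrt n\,(\hat\mu-\mu_0)}{\sigma_n}\xrightarrow{d}N(0,1).$$

*Proof.* By translation, take $\mu_0=0$. Here $M(\sigma^2)=c_0\sigma^{-\nu}$, so Proposition 4 gives the first assertion, as well as $\hat\mu=o(\sigma_n)$ and $\hat\eta=n^{\beta+o(1)}$. With $\bar x$ the sample mean, the likelihood equation for $\hat\mu$ is
$$(1-1/\hat\eta)P_n[r_1\cdot(x-\hat\mu)]+(\bar x-\hat\mu)/\hat\eta=0 .$$
The Marcinkiewicz–Zygmund law gives $|\bar x|\le n^{1/\nu-1+o(1)}$, so that $|\bar x|/\hat\eta\le n^{-1/\nu+o(1)}$. Hence
$$P_n[r_1\cdot(x-\hat\mu)]=o(n^{-1/2})+o(|\hat\mu|).\tag{24}$$

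The function $r_1$ decreases to zero in $|x-\hat\mu|$. We can therefore write
$$r_1(x)(x-\hat\mu)=\int g_s(x)\,H(ds),\qquad g_s(x)=(x-\hat\mu)\mathbf 1\{|x-\hat\mu|\le s\},$$
for a random measure $H$ on $(0,\infty)$ of mass at most one. Put $t=(c_0\ln n)^{1/\nu}$, so that $t^2\sim\hat\sigma^2\tau_1$ by (23). By (16), the mass of $H$ tends to one and, for each fixed $\varepsilon\in(0,1/4)$,
$$\int_{|s/t-1|>\varepsilon}(1+s)\,H(ds)\to0.\tag{25}$$

By symmetry,
$$\left|Pg_s+\hat\mu\,P(|x-\hat\mu|\le s)\right|\le2|\hat\mu|\sup_{|x|\ge s-|\hat\mu|}|x|f(x).$$
Since $|x|f(x)$ is bounded and tends to zero, (25) gives
$$P[r_1\cdot(x-\hat\mu)]=-(1+o(1))\hat\mu.\tag{26}$$

Let $\mathbb G_n=\sqrt n(P_n-P)$. Its supremum over intervals is $O_P(1)$, and $g_s$ has total variation $4s$. Thus $|\mathbb G_ng_s|\le s\,O_P(1)$ uniformly in $s$. By (25), the range $|s/t-1|>\varepsilon$ contributes $o_P(1)$ to $\int\mathbb G_ng_s\,H(ds)$.

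For the remaining $s$, the quantity $\mathbb G_ng_s$ differs from $\mathbb G_n[x;|x|\le t]$ by at most
$$|\hat\mu|\,O_P(1)+2\sup_U|\mathbb G_n[x;U]|,$$
where $U$ ranges over the intervals contained in $\{x:\big||x|-t\big|\le2\varepsilon t\}$. The functions $x\mathbf 1_U$ form a Vapnik–Chervonenkis subgraph class of bounded index. The expected supremum is therefore at most a constant times the $L^2(P)$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). By (5), that norm is at most $C\sqrt\varepsilon\,\sigma_n$ for large $n$.

Letting $\varepsilon\downarrow0$ and using (24) and (26), we obtain
$$(1+o(1))\sqrt n\,\hat\mu=\mathbb G_n[x;|x|\le t]+o_P(\sigma_n).$$
The summands on the right are centred, are bounded by $t=o(\sqrt n\,\sigma_n)$, and have variance asymptotic to $\sigma_n^2$ by (5). Lindeberg's theorem completes the proof. ∎

For standard Cauchy data, $c_0=2/\pi$ and $\beta=1$. The asymptotic variance of $\hat\mu$ is then $4\ln n/(\pi^2n)$, against $\pi^2/(4n)$ for the median, so its asymptotic relative efficiency is zero.

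### 5.3. Model selection and the cap on inflation

The BIC does not prevent the collapse. Under (T), suppose that it is minimized over the fourteen models with unrestricted inflation and over $G\le G_{\max}$, where $G_{\max}\ge2$ is fixed. By Proposition 3, the BIC of a model is $(2b+o(1))\,nL_K$. It therefore eventually selects the largest $K$, that is, a variable-volume model with $G_{\max}$ clusters. By Proposition 5, the selected fit assigns all but a vanishing proportion of the observations to one of them.

A cap on inflation changes the rate considerably. Under (T), the fitted volume in an equal-volume model has order $L_G^\beta$ without a cap, but is $n^{\beta+o(1)}$ with any fixed cap. In every model, the capped rate in Proposition 3 is the rate of the corresponding ordinary normal mixture.

## 6. Discussion

With a fixed number of clusters and a fixed lower eigenvalue bound, the robustness of contaminated normal mixtures cannot be extended to populations with infinite variance. This holds for all fourteen covariance structures and for every stationary fit. Under power tails, estimating the inflation parameters without a cap does help, and the gain is exactly $G$ further logarithms in the rate of collapse. With variable volumes, the ML proportions of bad points then depend, to first order, only on $n$, $G$ and the ranks of the components, and so they do not measure the contamination.

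These statements are asymptotic, and no finite-sample accuracy is claimed for them. Iterated logarithms grow so slowly that the results are compatible with good performance at practical sample sizes. The exact weights have not been obtained for capped models, for equal volumes with $G\ge2$, or for other local maxima. At the boundary $\nu=2$, Proposition 1 gives the collapse but not its rate.
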